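\documentclass[11pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round,semicolon]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\AErr}{\mathrm{AE}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sh}{\mathrm{short}}
\newcommand{\ERS}{\mathrm{ERS}}
\newcommand{\ERSplus}{\mathrm{ERS+}}
\newcommand{\ArmSm}{\textup{ArmS-m}}
\newcommand{\AggSm}{\textup{AggS-m}}
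\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Every Cube Counts: \\ A Short Proof of the Matching Theorem \\ for the Experiment Reservoir}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Experiment Reservoir Surrogate (ERS) predicts a long-term treatment effect by a linear regression on similar past experiments. Its main guarantee, due to Hartog, Lei, Rahurkar, Sahni and Tang, bounds the reducible error, squared bias and approximation error of ERS and of two competitors. Much of the original proof is spent showing that the local design matrices converge uniformly. We prove the full theorem without any uniform convergence. Every local design matrix is well conditioned once each cube of one fixed grid contains enough experiments, and a binomial tail bound guarantees this. The rest is a second-moment calculation shared by all three methods. The proof is self-contained, covers the boundary of the support, and allows arbitrary dependence between the arms of an experiment.
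\end{abstract}

\section{Introduction}

Experimenters often have to act before the outcome they care about can be measured. The surrogate index \citep{athey25} fills the gap by predicting long-term outcomes from short-term ones, at the price of surrogacy and comparability assumptions. \citet{hartog26} observe that a platform with many completed experiments has another option. Their Experiment Reservoir Surrogate (ERS) selects past experiments whose short-term effects resemble those of the target, and regresses long-term effects on short-term effects within that selection.

Their main result, Theorem 3.4, compares ERS with two methods that match and regress on outcome levels. It requires rates for the integrated squared error and the integrated signed error of a local-linear regression. Rates for local regression are classical \citep{stone82,ruppert94,tsybakov09}, but two features need care here. First, the fit is neither truncated nor regularized, so its random design matrix must be controlled over the whole support. Second, one competitor pools the two arms of each experiment. Its observations are dependent, and its residuals need not be centered given the covariates.

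The usual treatment of the design matrix is to bound its expectation from below and then prove uniform convergence to that expectation. \citet{hartog26} obtain the convergence from Bernstein's inequality on a fine net. Since their kernel is discontinuous, they also need a second Bernstein bound for thin spherical shells and an interpolation between net points. One can instead invoke empirical process theory, as \citet{xie21} does under the support condition of \citet{fan16}, which moves the work into entropy bounds and a maximal inequality. For independent observations, a uniform eigenvalue bound on convex supports is also given by \citet[Lemma 4]{chhor22}.

We bound the empirical matrix from below directly. A normalized affine function is bounded away from zero on some grid cube inside the matching window, so it suffices to count the experiments in each cube. The bound for the expected matrix then follows by taking expectations, which reverses the usual order of the argument.

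This idea has precedents. In scattered data approximation, the norming-set method shows that a polynomial is large at some point of any sufficiently dense set \citep{jetter99,wendland05}, and \citet{hangelbroek24} use it to bound inverse Gram matrices. Our argument is a version that counts such points. \citet{tapiro26} use covering and binomial bounds to study noiseless local fits on random points. That a smallest eigenvalue can be bounded without two-sided concentration is the theme of \citet{koltchinskii15}. From \citet{hartog26} we keep the ball inscribed in each window, the linearization around the expected design matrix, and the final covariance and bias identities. All of these steps are proved below.

Section \ref{sec:approach} defines the estimators and describes the counting argument. Section \ref{sec:theory} states the theorem, records two by-products, and compares the proofs. Appendix \ref{app:proofs} contains the complete proofs.

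\section{Our Approach: Counting Experiments in Cubes}\label{sec:approach}

\subsection{Setting}

We use the model of \citet{hartog26}, in which arm means are observed without individual-level noise. An experiment has mean outcome $m_{t,w}$ at time $t\le T$ in arm $w\in\{0,1\}$, and effect $\tau_t=m_{t,1}-m_{t,0}$. For a cutoff $t_0<T$, put
\[
m_{\sh,w}=(m_{t,w})_{t\le t_0},\qquad \tau_{\sh}=(\tau_t)_{t\le t_0},\qquad \D=(m_{\sh,0},\tau_{\sh}).
\]
Experiments $i=1,\dots,n$ are fully observed and form the reservoir. For the target $i=0$, the task is to predict $\tau_T^{(0)}$ from $\D^{(0)}$.

\begin{assumption}\label{ass:iid}
Experiments $0,1,\dots,n$ are independent and identically distributed.
\end{assumption}

The next assumption is needed only to show that ERS has no approximation error.

\begin{assumption}\label{ass:mean}
$\E[\tau_T\mid\D]=\E[\tau_T\mid\tau_{\sh}]$ almost surely.
\end{assumption}

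\subsection{ERS and its points of comparison}\label{sec:methods}

All three methods are built from one regression. Suppose experiment $i$ supplies $J$ possibly dependent pairs $(S_{ij},Y_{ij})\in\R^q\times\R$, where $J$ and $q$ are fixed. Let $(S,Y)$ be one of an experiment's $J$ pairs, chosen uniformly at random, and let $\mu(s)=\E[Y\mid S=s]$. The matched estimate $\hat\mu(s)$ with bandwidth $h$ is the first coordinate of a minimizer $\hat\beta(s)$ of
\begin{equation}\label{eq:fit}
\sum_{i,j:\ \norm{S_{ij}-s}\le h}\bigl\{Y_{ij}-\beta_0-\beta_1'(S_{ij}-s)/h\bigr\}^2,
\qquad (\beta_0,\beta_1)\in\R\times\R^q.
\end{equation}
The rule for breaking ties does not matter. We use four instances, all with $q=t_0$.
\begin{itemize}
\item The \emph{effect regression} has $J=1$ and pair $(\tau_{\sh},\tau_T)$. We write $r_E$ for its $\mu$.
\item The \emph{arm regression} for $w\in\{0,1\}$ has $J=1$ and pair $(m_{\sh,w},m_{T,w})$. We write $r_w$ for its $\mu$ and $f_w$ for the density of $m_{\sh,w}$, both set to zero off the support.
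\item The \emph{pooled regression} has $J=2$ and uses both arm pairs. Its density and regression function are
\[
f_G=\frac{f_0+f_1}{2},\qquad r_G=\frac{f_0r_0+f_1r_1}{f_0+f_1}.
\]
\end{itemize}
ERS, the matched Armwise Surrogate (ArmS-m) and the matched Aggregate Surrogate (AggS-m) have the population versions
\begin{align*}
g_{\ERS}(\D)&=r_E(\tau_{\sh}),\\
g_{\ArmSm}(\D)&=r_1(m_{\sh,1})-r_0(m_{\sh,0}),\\
g_{\AggSm}(\D)&=r_G(m_{\sh,1})-r_G(m_{\sh,0}).
\end{align*}
The estimator $\hat\tau_M$ of method $M$ is $g_M(\D^{(0)})$ with each regression function replaced by its matched estimate.

\subsection{Addressing invertibility through counts}

The design matrix of \eqref{eq:fit} is
\begin{equation}\label{eq:Q}
Q(s)=\frac{1}{nJh^q}\sum_{i,j}z_s(S_{ij})z_s(S_{ij})',
\qquad
z_s(x)=\mathbf 1\{\norm{x-s}\le h\}\begin{pmatrix}1\\ (x-s)/h\end{pmatrix}.
\end{equation}
For a unit vector $v$, the form $v'Q(s)v$ is a sum of squares, so discarding observations can only decrease it. We discard all observations outside one grid cube, of diameter proportional to $h$, on which $|v'z_s|$ exceeds a fixed positive constant. The cube depends on $s$ and $v$, but the grid does not. Thus $O(h^{-q})$ binomial counts control every $s$ and $v$ at once.

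\section{Theory of the matched estimators}\label{sec:theory}

\subsection{Target estimand and MSE decomposition}

A superscript $(0)$ on $\E$, $\Var$ or $\Cov$ indicates conditioning on the reservoir. Let $g_*(\D)=\E[\tau_T\mid\D]$ and $e_M=\hat\tau_M-g_M$, where functions without an argument are evaluated at $\D^{(0)}$. The three error components of \citet{hartog26} are
\begin{equation}\label{eq:components}
\begin{aligned}
\Bias^2(\hat\tau_M)&=\bigl(\E[g_M]-\E[\tau_T]+\E^{(0)}[e_M]\bigr)^2,\\
\AErr(\hat\tau_M)&=\Var(g_M-g_*),\\
\RE(\hat\tau_M)&=\Var^{(0)}(e_M)+2\,\Cov^{(0)}(e_M,\,g_M-g_*).
\end{aligned}
\end{equation}
They sum to $\E^{(0)}[(\hat\tau_M-g_*)^2]$. Adding the irreducible error $\E[\Var(\tau_T\mid\D)]$ gives the mean squared error (MSE) $\E^{(0)}[(\hat\tau_M-\tau_T^{(0)})^2]$.

\subsection{The matching theorem: AggS-m, ArmS-m, and ERS}

Two further conditions govern the regressions and the bandwidth.

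\begin{assumption}\label{ass:regular}
The pair $(S,Y)$ of each regression satisfies the following.
\begin{itemize}
\item The support $\cS$ of $S$ is a compact convex set with an interior point, on which $S$ has a density $f$ bounded above and away from zero.
\item $\mu$ has a twice continuously differentiable extension to a neighborhood of $\cS$.
\item $\E[Y^2\mid S]$ is bounded.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:bandwidth}
As $n\to\infty$, we have $h\to0$, $nh^q/\log n\to\infty$ and $nh^{q+2}\to\infty$.
\end{assumption}

Assumption \ref{ass:bandwidth} is Assumption 5 of \citet{hartog26}. Assumption \ref{ass:regular} is implied by their Assumption 4, which also asks for three derivatives of $f$ and $\mu$, a continuous conditional variance and conditional fourth moments. As in their proof, the regression to which the assumption applies for AggS-m is the pooled one.

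\begin{theorem}[{\citealp[Theorem 3.4]{hartog26}}]\label{thm:main}
Let Assumptions \ref{ass:iid}, \ref{ass:regular} and \ref{ass:bandwidth} hold with $q=t_0$.
\begin{itemize}
\item \textbf{Reducible error.}
\begin{align*}
|\RE(\hat\tau_{\ERS})|&=O_\P\Bigl(h^4+\frac1{nh^{t_0}}\Bigr),\\
|\RE(\hat\tau_{\ArmSm})|,\ |\RE(\hat\tau_{\AggSm})|&=O_\P\Bigl(h^2+\frac1{\sqrt{nh^{t_0}}}\Bigr).
\end{align*}
\item \textbf{Squared bias.}
\begin{align*}
\Bias^2(\hat\tau_{\ERS}),\ \Bias^2(\hat\tau_{\ArmSm})&=O_\P(h^4+n^{-1}),\\
\Bias^2(\hat\tau_{\AggSm})&=
\begin{cases}
O_\P(h^4+n^{-1}),& b_{0,G}=0,\\
b_{0,G}^2+O_\P(h^2+n^{-1/2}),& b_{0,G}\ne0,
\end{cases}
\end{align*}
where the following constant is nonzero in general:
\begin{equation}\label{eq:b}
b_{0,G}=\int_{\{f_0f_1>0\}}\frac{2f_0f_1}{f_0+f_1}\,(r_0-r_1).
\end{equation}
\item \textbf{Approximation error.} If Assumption \ref{ass:mean} also holds, then $\AErr(\hat\tau_{\ERS})=0$, while $\AErr(\hat\tau_{\ArmSm})$ and $\AErr(\hat\tau_{\AggSm})$ are $O(1)$ and can stay positive as $h\to0$.
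\end{itemize}
\end{theorem}

Appendix \ref{app:main} proves the bounds. Appendix \ref{app:example} justifies the two nonvanishing claims with an explicit example.

\subsection{What else does the argument give? ERS+ and smaller bandwidths}

ERS+ applies \eqref{eq:fit} to the pair $(\D,\tau_T)$, so that $J=1$, $q=2t_0$ and $g_{\ERSplus}=g_*$. Part (a) below is Theorem 3.5 of \citet{hartog26}. Part (b) enlarges their range of bandwidths.

\begin{proposition}\label{prop:extra}
\textup{(a)} Under Assumption \ref{ass:iid}, and Assumptions \ref{ass:regular} and \ref{ass:bandwidth} for $(\D,\tau_T)$, we have $\AErr(\hat\tau_{\ERSplus})=0$ and
\[
|\RE(\hat\tau_{\ERSplus})|=O_\P\Bigl(h^4+\frac1{nh^{2t_0}}\Bigr),\qquad
\Bias^2(\hat\tau_{\ERSplus})=O_\P(h^4+n^{-1}).
\]
\textup{(b)} All the bounds for ERS, ArmS-m and ERS+ hold without the condition $nh^{q+2}\to\infty$.
\end{proposition}

See Appendix \ref{app:extra} for the proof.

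\subsection{Summary of Proof Comparisons}

Three things change relative to Appendix A.4 of \citet{hartog26}. (a) Uniform convergence of $Q(s)$ is neither proved nor cited. One binomial tail bound replaces the net of mesh $hn^{-3}$, both uses of Bernstein's inequality, the shell estimates and the interpolation. (b) The eigenvalues of $\E Q(s)$ need no separate calculation. (c) A single envelope gives all three variance bounds, and the score is not split into smoothing and sampling parts. Items (a) and (b) change the structure of the argument, while (c) shortens a calculation already present in it.

\section{Conclusion}

The guarantees for ERS depend on the local design matrices only through a uniform lower bound and a pointwise variance bound. The former comes from counting experiments in cubes, which is unaffected by the discontinuity of the kernel and by dependence within an experiment. Like the original theorem, our analysis concerns a fixed bandwidth sequence. It does not cover the nearest-neighbor rule with cross-validation that is used in practice.

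\begin{thebibliography}{99}

\bibitem[Athey et~al.(2025)]{athey25}
S.~Athey, R.~Chetty, G.~W. Imbens, and H.~Kang.
The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely.
\emph{Review of Economic Studies}, 2025.

\bibitem[Chhor et~al.(2022)]{chhor22}
J.~Chhor, S.~Sigalla, and A.~B. Tsybakov.
Benign overfitting and adaptive nonparametric regression.
arXiv:2206.13347, 2022.

\bibitem[Fan and Guerre(2016)]{fan16}
Y.~Fan and E.~Guerre.
Multivariate local polynomial estimators: Uniform boundary properties and asymptotic linear representation.
In \emph{Essays in Honor of Aman Ullah}, Advances in Econometrics 36. Emerald, 2016.

\bibitem[Hangelbroek et~al.(2024)]{hangelbroek24}
T.~Hangelbroek, C.~Rieger, and G.~B. Wright.
Generalized local polynomial reproductions.
arXiv:2410.12973, 2024.

\bibitem[Hartog et~al.(2026)]{hartog26}
W.~Hartog, L.~Lei, M.~Rahurkar, N.~Sahni, and Y.~Tang.
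Many hands make light work: Long-term effect inference for the experiment reservoir.
arXiv:2610.36352, 2026.

\bibitem[Jetter et~al.(1999)]{jetter99}
K.~Jetter, J.~St\"ockler, and J.~D. Ward.
Error estimates for scattered data interpolation on spheres.
\emph{Mathematics of Computation}, 68:733--747, 1999.

\bibitem[Koltchinskii and Mendelson(2015)]{koltchinskii15}
V.~Koltchinskii and S.~Mendelson.
Bounding the smallest singular value of a random matrix without concentration.
\emph{International Mathematics Research Notices}, 2015. arXiv:1312.3580.

\bibitem[Ruppert and Wand(1994)]{ruppert94}
D.~Ruppert and M.~P. Wand.
Multivariate locally weighted least squares regression.
\emph{Annals of Statistics}, 22:1346--1370, 1994.

\bibitem[Stone(1982)]{stone82}
C.~J. Stone.
Optimal global rates of convergence for nonparametric regression.
\emph{Annals of Statistics}, 10:1040--1053, 1982.

\bibitem[Tapiro-Moshe et~al.(2026)]{tapiro26}
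S.~Tapiro-Moshe, Y.~Aizenbud, and B.~Sober.
Moving least squares without quasi-uniformity: A stochastic approach.
arXiv:2601.13782, 2026.

\bibitem[Tsybakov(2009)]{tsybakov09}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wendland(2005)]{wendland05}
H.~Wendland.
\emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\bibitem[Xie(2021)]{xie21}
H.~Xie.
Uniform convergence results for the local linear regression estimation of the conditional distribution.
arXiv:2112.08546, 2021.

\end{thebibliography}

\newpage
\appendix
\section{Proofs}\label{app:proofs}

Throughout, $n$ is large, balls are closed, and $\norm{\cdot}$ is the Euclidean or Frobenius norm. The symbol $\lesssim$ hides constants that do not depend on $n$, $h$ or $s$. An $O_\P$ bound only has to be checked on events whose probability tends to one.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

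We begin with two lemmas on the regression \eqref{eq:fit}, under Assumptions \ref{ass:iid}, \ref{ass:regular} and \ref{ass:bandwidth}.

\begin{lemma}\label{lem:count}
There are a constant $c>0$ and events $\cA_n$, determined by the $S_{ij}$, such that $\P(\cA_n)\to1$ and, on $\cA_n$, $Q(s)\succeq cI$ for every $s\in\cS$.
\end{lemma}

\begin{proof}
Let $L=\operatorname{diam}\cS$, and fix $\rho\in(0,1)$ such that $\cS$ contains a ball of radius $\rho L$. Partition $\R^q$ into cubes of diameter $\rho h/4$. Each cube $C\subset\cS$ has
\[
\P(S\in C)\ge p:=\Bigl(\frac{\rho h}{4\sqrt q}\Bigr)^q\inf_{\cS}f,
\]
so there are at most $1/p$ such cubes. The number $N_C$ of experiments $i$ with some $S_{ij}\in C$ is binomial, with success probability at least $p$. Hence
\[
\P(N_C<np/2)\le e^{np/2}\,\E[e^{-N_C}]\le e^{np/2-(1-1/e)np}\le e^{-np/8}.
\]
Let $\cA_n$ be the event that $N_C\ge np/2$ for all cubes $C\subset\cS$. Since $np/\log n\to\infty$, we have $\P(\cA_n^c)\le p^{-1}e^{-np/8}\le ne^{-np/8}\to0$.

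Now take any $s\in\cS$ and any unit vector $v=(v_0,v_1)\in\R\times\R^q$. By convexity, shrinking $\cS$ toward $s$ by the factor $h/L$ maps it into $\cS\cap B(s,h)$. This set therefore contains a ball $B(a,\rho h)$. Put $\ell(x)=v_0+v_1'(x-s)/h$. Replacing $v$ by $-v$ if necessary, assume $\ell(a)\ge0$. As $\norm{a-s}\le h$,
\[
1\le|v_0|+\norm{v_1}\le\ell(a)+2\norm{v_1}.
\]
Write $v_1=\norm{v_1}u$ with $\norm u=1$, and let $C$ be the cube containing $a+\frac34\rho hu$. Every $x\in C$ lies in $B(a,\rho h)$ and satisfies $u'(x-a)\ge\rho h/2$, so
\[
v'z_s(x)=\ell(x)\ge\ell(a)+\frac\rho2\norm{v_1}\ge\frac\rho4 .
\]
Keeping only the observations in $C$, we obtain on $\cA_n$
\[
v'Q(s)v\ge\frac{np/2}{nJh^q}\Bigl(\frac\rho4\Bigr)^2=:c .
\]
This is a positive constant because $p$ is proportional to $h^q$.
\end{proof}

\begin{lemma}\label{lem:rates}
Let $\gamma_n=h^4+(nh^q)^{-1}$, and let $\nu$ be a probability measure on $\cS$ with bounded density. Then
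\[
\int(\hat\mu-\mu)^2\,d\nu=O_\P(\gamma_n),\qquad
\int(\hat\mu-\mu)\,d\nu=O_\P(h^2+n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $\beta(s)=(\mu(s),h\nabla\mu(s)')'$ and $\Delta=\hat\beta-\beta$. The normal equations of \eqref{eq:fit} read $Q\Delta=U$, where
\[
U=\frac1n\sum_{i=1}^nU_i,\qquad
U_i(s)=\frac1{Jh^q}\sum_{j}z_s(S_{ij})\{Y_{ij}-z_s(S_{ij})'\beta(s)\}.
\]

\emph{Moments.} By Taylor's theorem, $|\mu(x)-z_s(x)'\beta(s)|\lesssim h^2$ for $x\in\cS\cap B(s,h)$. Since $\P(\norm{S-s}\le h)\lesssim h^q$, it follows that
\begin{equation}\label{eq:mean}
\norm{\E U(s)}=h^{-q}\,\bigl\lVert\E\bigl[z_s(S)\{\mu(S)-z_s(S)'\beta(s)\}\bigr]\bigr\rVert\lesssim h^2 .
\end{equation}
Both $U(s)$ and $Q(s)$ are averages of $n$ i.i.d.\ terms. As $z_s$ and $\beta$ are bounded, the $i$th term of either has norm $\lesssim H_i(s)$, where
\[
H_i(s)=\frac1{Jh^q}\sum_j(1+|Y_{ij}|)\,\mathbf 1\{\norm{S_{ij}-s}\le h\}.
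\]
A ball of radius $h$ has mass $\lesssim h^q$ under both the law of $S$ and $\nu$, and $\E[Y^2\mid S]$ is bounded. Jensen's inequality for the average over $j$ thus gives
\begin{equation}\label{eq:envelope}
\E[H_i(s)^2]\lesssim h^{-q},\qquad
\E\Bigl[\Bigl(\int H_i\,d\nu\Bigr)^2\Bigr]\lesssim\E[(1+|Y|)^2]\lesssim1 .
\end{equation}
By \eqref{eq:mean} and the first bound in \eqref{eq:envelope}, $\E\norm{U(s)}^2+\E\norm{Q(s)-\E Q(s)}^2\lesssim\gamma_n$. Integrating and applying Markov's inequality,
\[
W:=\int\bigl(\norm U^2+\norm{Q-\E Q}^2\bigr)\,d\nu=O_\P(\gamma_n).
\]

\emph{Squared error.} On $\cA_n$ we have $|\hat\mu-\mu|\le\norm\Delta\le\norm U/c$, so $\int(\hat\mu-\mu)^2\,d\nu\le W/c^2$.

\emph{Signed error.} Since $Q(s)\succeq0$ always, Lemma \ref{lem:count} gives $\E Q(s)\succeq c\,\P(\cA_n)I\succeq(c/2)I$. The nonrandom vector $\alpha(s)=\{\E Q(s)\}^{-1}(1,0,\dots,0)'$ is therefore uniformly bounded, and
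\[
\hat\mu-\mu=\alpha'(\E Q)\Delta=\alpha'U-\alpha'(Q-\E Q)\Delta .
\]
On $\cA_n$ the last term is $\lesssim\norm{Q-\E Q}\norm U$ in absolute value, so its integral is $O(W)=O_\P(\gamma_n)$. This is $O_\P(h^2)$ because $nh^{q+2}\to\infty$. Finally, $\int\alpha'U\,d\nu$ is the average of the i.i.d.\ variables $\int\alpha'U_i\,d\nu$. They have mean $O(h^2)$ by \eqref{eq:mean} and variance $O(1)$ by \eqref{eq:envelope}. By Chebyshev's inequality, their average is $O_\P(h^2+n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each $e_M$ is a signed sum of at most two terms $(\hat\mu-\mu)(X)$, where $X$ is $\tau_{\sh}^{(0)}$ or $m_{\sh,w}^{(0)}$. The point $X$ is independent of the reservoir and has a bounded density on the support of the regression concerned. For the pooled regression this holds because $f_w\le2f_G$. Lemma \ref{lem:rates}, with $\nu$ the law of $X$, gives for all three methods
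\begin{equation}\label{eq:e}
\E^{(0)}[e_M^2]=O_\P(\gamma_n),\qquad \E^{(0)}[e_M]=O_\P(h^2+n^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Approximation error.}
Each $g_M$ is bounded and $\E[\tau_T^2]<\infty$, so $\AErr(\hat\tau_M)$ is a finite constant that does not depend on $n$ or $h$. Assumption \ref{ass:mean} says that $g_{\ERS}=g_*$, and then $\AErr(\hat\tau_{\ERS})=0$.

\medskip\noindent\textbf{Reducible error.}
By \eqref{eq:components}, \eqref{eq:e} and the Cauchy--Schwarz inequality, $|\RE(\hat\tau_M)|=O_\P(\gamma_n+\sqrt{\gamma_n})=O_\P(\sqrt{\gamma_n})$. This is the claim for ArmS-m and AggS-m. Given the reservoir, $e_{\ERS}$ is a function of $\tau_{\sh}^{(0)}$, and $\E[g_{\ERS}-g_*\mid\tau_{\sh}^{(0)}]=0$ by the tower property. For ERS the covariance in \eqref{eq:components} therefore vanishes, which leaves $O_\P(\gamma_n)$.

\medskip\noindent\textbf{Squared bias.}
The tower property gives $\E[g_{\ERS}]=\E[g_{\ArmSm}]=\E[\tau_T]$. Consequently
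\[
\E[g_{\AggSm}]-\E[\tau_T]=\int\bigl\{f_1(r_G-r_1)+f_0(r_0-r_G)\bigr\}=b_{0,G},
\]
since each of the two summands equals $f_0f_1(r_0-r_1)/(f_0+f_1)$ where $f_G>0$. Substituting these means and \eqref{eq:e} into \eqref{eq:components} gives all the bias bounds.
\end{proof}

\subsection{The nonvanishing claims in Theorem \ref{thm:main}}\label{app:example}

By \eqref{eq:b}, adding a constant $\kappa$ to $m_{T,1}$ changes $b_{0,G}$ by $-\kappa\int 2f_0f_1/(f_0+f_1)$. Whenever the two arm densities overlap, $b_{0,G}$ therefore vanishes for exactly one $\kappa$.

For an explicit example, take $t_0$ independent uniform points on the unit sphere of $\R^3$, and let $(m_{t,0},m_{t,1})$ be the first two coordinates of the $t$th point. Set $m_{T,0}=0$ and $m_{T,1}=\tau_T=1+\tau_1$. The projection of a uniform point of this sphere on any unit vector is uniform on $[-1,1]$, by Archimedes' theorem. Thus each $m_{\sh,w}$ is uniform on $[-1,1]^{t_0}$, and $\tau_{\sh}$ is uniform on $[-\sqrt2,\sqrt2]^{t_0}$. By symmetry $\E[m_{1,0}\mid m_{\sh,1}]=0$, so
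\[
r_0(x)=0,\qquad r_1(x)=r_E(x)=1+x_1,\qquad r_G(x)=(1+x_1)/2 .
\]
The outcomes are bounded and the conditional variances are polynomials. Hence Assumptions \ref{ass:mean} and \ref{ass:regular} hold, as does the stronger Assumption 4 of \citet{hartog26}. Finally, $g_{\ArmSm}-g_*=m_{1,0}$ and $g_{\AggSm}-g_*=-1-\tau_1/2$, so
\[
b_{0,G}=-1,\qquad \AErr(\hat\tau_{\ArmSm})=\frac13,\qquad \AErr(\hat\tau_{\AggSm})=\frac16 .
\]

\subsection{Proof of Proposition \ref{prop:extra}}\label{app:extra}

\begin{proof}
(a) Lemma \ref{lem:rates} gives \eqref{eq:e} for ERS+ with $q=2t_0$. Substitute this and $g_{\ERSplus}=g_*$ into \eqref{eq:components}.

(b) The condition $nh^{q+2}\to\infty$ was used only for the signed error in Lemma \ref{lem:rates}. These three methods have $J=1$, so we can drop the index $j$ and replace that step by the standard argument with regression weights \citep[cf.][Section 1.6]{tsybakov09}. On $\cA_n$, let $\omega_i(s)$ be the first coordinate of $(nh^q)^{-1}Q(s)^{-1}z_s(S_i)$. By Lemma \ref{lem:count}, $|\omega_i(s)|\lesssim(nh^q)^{-1}\mathbf 1\{\norm{S_i-s}\le h\}$, so $\int|\omega_i|\,d\nu\lesssim1/n$. The identity $\Delta=Q^{-1}U$ and Taylor's theorem give
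\[
\int(\hat\mu-\mu)\,d\nu=\sum_{i=1}^n\Bigl(\int\omega_i\,d\nu\Bigr)\{Y_i-\mu(S_i)\}+O(h^2).
\]
The covariates $S_1,\dots,S_n$ determine $\cA_n$ and the weights. Given the covariates, on $\cA_n$, the sum has mean zero and variance $O(1/n)$, so it is $O_\P(n^{-1/2})$.
\end{proof}

\end{document}
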